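# THE DERIVATIVE IN MONOTONE NONPARAMETRIC REGRESSION: AN IMPOSSIBILITY THEOREM AND EXACT BANDWIDTH CONDITIONS

Claude

*Autonomous unpublished manuscript*

Mukerjee (1988) smoothed the isotonic regression with a kernel. He stated that the derivative of the result is strongly uniformly consistent when the conditional tails of the errors have an integrable bound. We show that no estimator of the derivative is consistent under that assumption. We then determine what his estimator requires, given a smooth compactly supported kernel, a positive continuous design density on $[0,1]$, a positive continuous slope, and nondegenerate integrable errors $\varepsilon_i$ independent of the design. A vanishing bandwidth $b_n$, possibly data-dependent, gives weak uniform consistency on interior intervals if and only if it is of larger order than the longest flat spot of the isotonic regression. For nonrandom bandwidths obeying a monotonicity condition, strong consistency holds if and only if $nb_n^3/\log(1/b_n)\to\infty$ and $\sum P\{|\varepsilon_1|>nb_n^2\}<\infty$.

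*Key words and phrases.* Isotonic regression, kernel smoothing, derivative estimation, uniform consistency, flat spots, heavy tails.

**1. Introduction.** Consider independent copies $(X_i,Y_i)$ of a pair $(X,Y)$. Suppose that $X$ has density $g$ and that $m(x)=E(Y|X=x)$ is nondecreasing and continuously differentiable. Put $\varepsilon=Y-m(X)$. We wish to estimate $m'$.

Order the pairs by their first coordinates, and write $\mathrm{Av}(s,t]$ for the mean of $Y_{(s+1)},\dots,Y_{(t)}$. The isotonic regression of Brunk (1958) is

$$m_n^*(X_{(i)})=\max_{s<i}\ \min_{t\ge i}\ \mathrm{Av}(s,t].\tag{1.1}$$

We extend it to a right-continuous step function with jumps at design points only. Its maximal intervals of constancy are called flat spots. Partly in order to remove them, Mukerjee (1988) introduced the estimator $m_n=S_{b_n}m_n^*$, where

$$S_bf(x)=\sum_{i=1}^n k[(x-X_i)/b]f(X_i)\Big/\sum_{i=1}^n k[(x-X_i)/b].\tag{1.2}$$

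His consistency theorems ask very little of the errors. For a compactly supported kernel $k$ it is enough that there be a random variable $\xi\ge0$ with

$$P\{|\varepsilon|>t\mid X\}\le P\{\xi>t\}\quad\text{for all }t\ge0,\qquad E\xi<\infty.\tag{1.3}$$

His Theorem 3.3 then gives $m_n\to m$ a.s., uniformly on interior intervals, for every $b_n\to0$. His Theorem 3.5 asserts the same for $m_n'\to m'$, given smoothness of $g$ and $k$ and

$$nb_n^3/\log(1/b_n)\to\infty.\tag{1.4}$$

Later work has mostly compared smoothed isotonic estimators with ordinary kernel estimators under stronger moment assumptions. Mammen (1991) did so at a point and Lopuhaä and Musta (2019) in $L_p$. Durot and Lopuhaä (2014), the work closest to ours, transferred uniform rates in probability by means of a Kiefer–Wolfowitz theorem. Also under higher moments, Durot, Kulikov and Lopuhaä (2012) studied the uniform error of the unsmoothed estimator and the spacing of its jumps, on the scale $(\log n/n)^{1/3}$. Pinelis (2020) showed that (1.2) preserves monotonicity only for log-concave kernels. For ordinary kernel regression, sufficient conditions linking moments to bandwidths are in Mack and Silverman (1982) and Einmahl and Mason (2005). We know of no earlier necessary conditions for the consistency of $m_n'$.

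The proof of Mukerjee's Theorem 3.5 infers $[S_{b_n}(m_n^*-m)]'\to0$ from $\sup|m_n^*-m|\to0$. Differentiation, however, costs a factor $1/b_n$. His Theorems 3.3 and 4.2 do not use this step. We examine what can be proved in its place and reach three conclusions.

(i) Theorem 3.5 is false as stated, and no change of estimator can save it. Under (1.3) alone, $m'$ cannot be estimated consistently even at one point (Section 3).

(ii) For errors independent of the design, the sample reveals how large the bandwidth must be. Let $\ell_n$ be the length of the longest flat spot. For any data-dependent $b_n\to0$, weak uniform consistency of $m_n'$ is equivalent to $\ell_n/b_n\to0$ in probability. No moment beyond the first is needed (Section 4).

(iii) For such errors and nonrandom bandwidths, strong uniform consistency requires both (1.4) and $\sum P\{|\varepsilon|>nb_n^2\}<\infty$. These conditions suffice when $b_n$ decreases and the ratio in (1.4) increases. Consistency for all bandwidths satisfying (1.4) is equivalent to $E[|\varepsilon|^3/\log^2(e+|\varepsilon|)]<\infty$ (Section 5).

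Statements (ii) and (iii) assume (2.1) and (2.2) below. In particular the kernel has compact support and $m'>0$. The sufficiency in (iii) extends to $m'\ge0$ and to errors that depend on the design, with $\xi$ in place of $|\varepsilon|$.

**2. The estimator.** Except in Section 3 and Remark 4.6, we assume the following.

(2.1) The density $g$ is continuous and positive on $[0,1]$ and zero elsewhere. The function $m$ is nondecreasing and continuously differentiable on $[0,1]$. The kernel $k$ is a continuously differentiable density on the line that vanishes outside $[-1,1]$.

For the necessary conditions we add:

(2.2) $\varepsilon$ is independent of $X$, $\ 0<E|\varepsilon|<\infty$, and $\min m'>0$.

Flat spots are taken within $[0,1]$, and $I$ denotes a nondegenerate closed subinterval of $(0,1)$. Positive constants $c,C$ do not depend on $n$ and may change from line to line. Put

$$D_n(I,b)=\sup|(S_bm_n^*)'(x)-m'(x)|,$$

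the supremum being over those $x\in I$ at which the denominator in (1.2) is positive. In our consistency results this denominator is positive throughout $I$, eventually or with probability tending to 1. The definition of $m_n$ at other points is therefore immaterial.

Note that

$$D_n(I,b)\ge\min m'\quad\text{if }m_n^*\text{ is constant on some }(X_i-2b,X_i+2b)\subset I,\tag{2.3}$$

because $S_bm_n^*$ is then constant near every $x$ with $k[(x-X_i)/b]>0$.

We use some elementary properties of (1.1); see Barlow, Bartholomew, Bremner and Brunk (1972). On a flat spot, $m_n^*$ equals the mean of the responses there. This value is at most the mean over any initial part and at least the mean over any final part. Call an index $l$ a *cut* if $\mathrm{Av}(s,l]\le\mathrm{Av}(l,t]$ whenever $s<l<t$. The last index of a flat spot is a cut. At a cut, $m_n^*$ is obtained by isotonizing the two sides separately.

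Let $G$ and $G_n$ be the distribution function of $X$ and its empirical version, and let $E_n=\{\sup|G_n-G|\le n^{-2/5}\}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $E_n$ a.s. occurs for all large $n$. On $E_n$, for large $n$,

$$c|J|\le G_n(J)\le C|J|\quad\text{for all intervals }J\subset[0,1]\text{ with }|J|\ge n^{-1/3}.\tag{2.4}$$

In the next two lemmas $\bar b_n\to0$ is any nonrandom sequence. The assertions hold for large $n$, uniformly over samples in $E_n$ and over $b,r\in[n^{-1/3},\bar b_n]$.

LEMMA 2.1. *Uniformly in $x\in I$, the denominator in* (1.2) *is $nbg(x)(1+o(1))$, and the following hold.*

(a) *For every function $f$ and constant $\mu$, $\ |(S_bf)'(x)|\le Cb^{-1}\sup_{|y-x|\le b}|f(y)-\mu|$.*

(b) *For fixed $K$, uniformly over nondecreasing $f$ with $f(x+b)-f(x-b)\le Kb$,*

$$(S_bf)'(x)=b^{-1}\int k[(x-y)/b]\,df(y)+o(1).$$

PROOF. Let $\pi$ put mass $1/[nbg(x)]$ at each $(X_i-x)/b$. It gives every subinterval of $[-1,1]$ its length plus a uniform $o(1)$. With $u(t)=[f(x+bt)-\mu]/b$,

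$$(S_bf)'(x)=\frac{\int k'(-t)u\,d\pi}{\int k(-t)\,d\pi}-\frac{\int k(-t)u\,d\pi\int k'(-t)\,d\pi}{[\int k(-t)\,d\pi]^2}.$$

Here $\int k(-t)\,d\pi\to1$ and $\int k'(-t)\,d\pi\to0$. This gives the first assertion and (a).

For (b) take $\mu=f(x)$, so that $u$ is monotone and bounded by $K$ on $[-1,1]$. Approximating $k'$ uniformly by step functions, we may replace $d\pi$ by $dt$ in $\int k'(-t)u\,d\pi$ at a uniform cost $o(1)$. Integration by parts finishes the proof. □

Define

$$\omega_n(r,\mu)=\sup_{|J|\le r}\Big|n^{-1}\sum_{X_i\in J}(\varepsilon_i-\mu)\Big|,$$

where $J$ ranges over intervals.

LEMMA 2.2. *For any $\mu$, put $\Delta=r+\omega_n(r,\mu)/r$. Then*

$$\sup_I|m_n^*-m-\mu|\le C\Delta,\qquad D_n(I,b)\le C\Delta/b+o(1).$$

*If $\min m'>0$, then also $\ell_n\le C\Delta$.*

PROOF. An interval $J$ with $|J|\ge r$ is a union of at most $2|J|/r$ disjoint intervals of length at most $r$. By (2.4), the mean of $\varepsilon_i-\mu$ over $J$ is therefore at most $C\omega_n(r,\mu)/r$ in absolute value.

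By (1.1), $m_n^*(x)$ is at most the largest mean response over an interval $[s,x+r]$ with $0\le s\le x$. Hence $m_n^*(x)\le m(x)+\mu+C\Delta$. The lower bound is similar, since the design point preceding $x$ is within $r$ of $x$.

Apply this bound on a slightly larger interval. Lemma 2.1(a) for $m_n^*-m$ and Lemma 2.1(b) for $m$ then give the bound on $D_n$.

Finally, take a flat spot of length $\ell\ge3r$. The mean response over its first third is at least that over its last third. Thus $(\ell/3)\min m'\le C\omega_n(r,\mu)/r$. □

**3. Nonexistence of a consistent estimator of the derivative.** Bahadur and Savage (1956) observed that a rare large value can move a mean without being seen. We use rare values to cancel a ripple in the regression function. A ripple can have small height and large slope, so infinitely many can be cancelled at a finite cost in the first moment. The successive choice of sample sizes is the usual device in proofs of arbitrarily slow convergence, as in Devroye (1983).

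THEOREM 3.1. *Fix any design density $g$ and any point $x_0$. Let $T_n$ be estimators that converge in probability to $m'(x_0)$ whenever $m$ is analytic, $1/2\le m'\le3/2$, and $\varepsilon$ is the sum of a bounded variable and an independent standard normal variable. Then there is a distribution of $(X,Y)$, having a joint density and design density $g$, such that $m(x)=x$, condition* (1.3) *holds with $E\xi\le3$, and*

$$T_{n_j}\to3/2\quad a.s.$$

*along a nonrandom subsequence.*

PROOF. Let $f_j(x)=2^{-j-1}\sin[2^j(x-x_0)]$ for $j\ge1$, and let $f_\infty=0$. Let $Z$ be standard normal and let $B_l$ be Bernoulli variables with means $p_l>0$, to be chosen. All of these are independent of one another and of $X$. For $1\le j\le\infty$, let $P_j$ be the law of $(X,Y^{(j)})$, where

$$Y^{(j)}=X+f_1(X)+Z-\sum_{l<j}[f_l(X)-f_{l+1}(X)]B_l/p_l .$$

Under $P_j$ the regression function is $x+f_j(x)$. The error is bounded in absolute value by

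$$\xi=|Z|+\sum_{l\ge1}2^{-l}(1+B_l/p_l),$$

which is independent of $X$ and has mean at most 3, whatever the $p_l$. The presence of $Z$ ensures a joint density.

For finite $j$, the law $P_j$ depends only on $p_1,\dots,p_{j-1}$, and by hypothesis $T_n\to3/2$ in $P_j$-probability. Having chosen these numbers, take $n_j>n_{j-1}$ such that

$$P_j\{|T_{n_j}-3/2|>1/j\}\le2^{-j},$$

and put $p_j=2^{-j}/n_j$.

In the coupling above, samples of size $n_j$ from $P_j$ and $P_\infty$ differ with probability at most $n_j\sum_{l\ge j}p_l\le2^{1-j}$. Therefore

$$P_\infty\{|T_{n_j}-3/2|>1/j\}\le3\cdot2^{-j},$$

and the Borel–Cantelli lemma applies. □

REMARK 3.2. Take $g$ normal and $T_n=m_n'(0)$. All the laws $P_j$, including $P_\infty$, satisfy the distributional hypotheses of Mukerjee's Theorem 3.5 for compactly supported kernels. That statement therefore fails for every such kernel and every bandwidth sequence it admits. Corollary 5.4(c) shows that the first moment is the exact boundary of this phenomenon.

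**4. Flat spots and weak consistency.** In this section we assume (2.1) and (2.2). Put $M_n=\max_{i\le n}|\varepsilon_i|$.

THEOREM 4.1. *We have $\ell_n\to_p0$. With probability tending to* 1,

$$\ell_n\ge c\big[(\log n/n)^{1/3}+(M_n/n)^{1/2}\big],\qquad \inf_\mu\sup_I|m_n^*-m-\mu|\le C\ell_n.\tag{4.1}$$

*If $b_n$ are any positive random variables with $b_n\to_p0$, then*

$$D_n(I,b_n)\to_p0\ \text{ for every }I\quad\Longleftrightarrow\quad \ell_n/b_n\to_p0.\tag{4.2}$$

Neither implication holds for arbitrary monotone step functions. A staircase with short steps can have the wrong slope. Conversely, convolution with a B-spline kernel turns a regular staircase with steps comparable to $b$ into a straight line. We shall find a scale $r_n$ that bounds all the fluctuations of the errors, and at which some fluctuation occurs *in isolation*. An isolated fluctuation forces a flat spot that the kernel cannot conceal.

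The errors $\varepsilon_{(1)},\dots,\varepsilon_{(n)}$, listed in the order of the design, are i.i.d. Put $A=30+80\max m'/\min g$. For $0<r<1$ define

$$N(r)=\lceil nr\rceil,\qquad \tau(r)=Anr^2,\qquad \mu(r)=E[\varepsilon;|\varepsilon|\le\tau(r)],$$

$$\varepsilon^r_l=\varepsilon_{(l)}1\{|\varepsilon_{(l)}|\le\tau(r)\}-\mu(r).$$

Call $r$ *quiet*, for the given $n$, if

$$P\Big\{\max_{j\le N(r)}\Big|\sum_{l\le j}\varepsilon_l^r\Big|>\tau(r)\Big\}\le r^{1/2}.\tag{4.3}$$

Since $E[\varepsilon^2;|\varepsilon|\le t]=o(t)$, Kolmogorov's inequality shows that each fixed $r$ is quiet for large $n$. Also $M_n/n\to_p0$. Calling the numbers $2^{-j}$ dyadic, we can thus choose quiet dyadic $\bar r_n\to0$ with

$$\bar r_n\ge n^{-1/4},\qquad P\{M_n\le\tau(\bar r_n)\}\to1.$$

Let $\rho_n$ be the smallest dyadic number such that all dyadic $r\in[\rho_n,\bar r_n]$ are quiet. The next proof shows that it exists for large $n$. Let $r_n$ be the smallest dyadic $r\in[\rho_n,\bar r_n]$ with $M_n\le\tau(r)$, and put $r_n=\bar r_n$ if there is none. Thus $\rho_n$ is nonrandom and $r_n$ is a function of $M_n$.

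LEMMA 4.2. (a) $\rho_n\ge c(\log n/n)^{1/3}$ *for large $n$.*

(b) *The maximum $v_n$ of $N(r)\mathrm{Var}(\varepsilon_1^r)/\tau(r)^2$ over dyadic $r\in[\rho_n/2,\bar r_n]$ tends to* 0.

(c) *With probability tending to* 1, $\ \omega_n(r_n,\mu(r_n))\le Cr_n^2$.

PROOF. Write $N=N(r)$ and $\tau=\tau(r)$. Let $\eta_l$ be the difference between $\varepsilon_l^r$ and an independent copy. The $\eta_l$ are symmetric and bounded by $2\tau$. If $r$ is quiet, then

$$P\Big\{\sum_{l\le N}\eta_l>2\tau\Big\}\le2r^{1/2}.\tag{4.4}$$

(a) Let $n^{-1/3}\le r\le c_1(\log n/n)^{1/3}$. Then $\tau\to\infty$, and since $\varepsilon$ is nondegenerate, $P\{|\eta_1|\ge c\}\ge c$ for some $c>0$.

Divide the $N$ indices into $q=\lfloor(\log n)/30\rfloor$ blocks, each of size at least $N/2q$. Given the $|\eta_l|$, the Paley–Zygmund inequality shows that a block sum is at least half the Euclidean norm of its terms with probability at least $3/32$. For large $n$, each block sum is therefore at least $c(N/q)^{1/2}$ with probability at least $1/20$. Hence

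$$P\Big\{\sum_{l\le N}\eta_l\ge c(Nq)^{1/2}\Big\}\ge20^{-q}\ge n^{-1/10}.$$

If $c_1$ is small, then $c(Nq)^{1/2}>2\tau$, and (4.4) fails. So no $r$ in this range is quiet.

(b) Suppose that $N\,\mathrm{Var}(\eta_1)/\tau^2\ge v>0$ along a subsequence, for some dyadic $r\in[\rho_n,\bar r_n]$. Divide the indices into a fixed number $q>32/v$ of nearly equal blocks. A block sum of the $\eta_l/\tau$ has variance $s^2\ge v/2q$ and fourth moment at most $3s^4+4s^2$. By symmetry and the Paley–Zygmund inequality, it is at least $s/2$ with probability bounded away from 0. If this happens in every block, the total is at least $(vq/8)^{1/2}>2$. This contradicts (4.4), since $r\to0$.

For $r=\rho_n/2$, use $\mathrm{Var}(\varepsilon_1^r)\le\mathrm{Var}(\varepsilon_1^{\rho_n})+(E|\varepsilon|)^2$ and $n\rho_n^3\to\infty$.

(c) We use the stopping argument of Hoffmann-Jørgensen (1974). Let $r$ be quiet, and restart the walk with steps $\varepsilon_l^r$ each time it has moved by more than $\tau$. Each such move is at most $3\tau$, so four are needed to leave $[-10\tau,10\tau]$. By (4.3), the walk leaves this interval within $N$ steps with probability at most $r^2$.

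Split $1,\dots,n$ into at most $2/r$ consecutive groups of size $N$, the last possibly shorter. Except with probability at most $2r$, all partial sums within all groups are bounded by $10\tau$. Summed over dyadic $r\in[\rho_n,\bar r_n]$, the exceptional probabilities total at most $4\bar r_n$.

On $E_n$, an interval of length $r_n$ meets a bounded number of the groups for $r=r_n$. When $M_n\le\tau(r_n)$, truncation has no effect. This proves (c). □

Write $r=r_n$ and $N=N(r_n)$, and let $K\ge2$ be an integer. A *$K$-burst* consists of indices $i<j\le i+N$ and a number $\mu$ with the following two properties.

(4.5) $\big|\sum_{i<l\le j}(\varepsilon_{(l)}-\mu)\big|\ge\tau(r)/5$.

(4.6) The two flanks $(i-KN,i]$ and $(j,j+KN]$ lie in $\{1,\dots,n\}$. Every sum of $\varepsilon_{(l)}-\mu$ over consecutive indices within a flank is at most $nr^2/K$ in absolute value.

LEMMA 4.3. *Let $0<\alpha<\alpha'<1$. For some $K_n\to\infty$,*

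$$\liminf_n P\{\text{there is a }K_n\text{-burst with }\alpha\le j/n\le\alpha'\}\ge\alpha'-\alpha.$$

PROOF. By a diagonal argument it suffices to treat a fixed $K$. We may disregard the event $M_n>\tau(\bar r_n)$. For nonrandom dyadic $r\in[\rho_n,\bar r_n]$, consider a stretch of $KN(r)$ steps $\varepsilon_l^r$, or of as many steps $\varepsilon_l^{r/2}$. By Kolmogorov's inequality it violates the bound in (4.6) with probability at most $CK^3v_n$, which tends to 0.

*Case* 1: $M_n>\tau(r_n)/4$. Enlarging the probability space, write $|\varepsilon_{(l)}|=Q(V_l)$, where $Q$ is the quantile function of $|\varepsilon|$, the $V_l$ are uniform, and the pairs $(\varepsilon_{(l)},V_l)$ are i.i.d. Let $j$ maximize $V_l$, and take $i=j-1$ and $\mu=\mu(r_n)$. Since $|\mu|\le E|\varepsilon|$ and $\tau(r_n)\to\infty$, (4.5) holds for large $n$. The index $j$ is uniform and independent of $V_j$, and hence of $M_n$ and $r_n$.

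Given $j$ and $V_j=v$, the other pairs are i.i.d. conditioned on $V_l<v$. This conditioning multiplies the probability of any event concerning them by at most $v^{-n}$. Now $V_j^n$ is uniform on $(0,1)$. So the probability that $j/n\in[\alpha,\alpha']$ and (4.6) fails is at most

$$\int_0^1\min(1,CK^3v_n/u)\,du\to0.$$

Thus Case 1 occurs together with a suitable burst with probability at least $(\alpha'-\alpha)P\{\text{Case 1}\}-o(1)$.

*Case* 2: $M_n\le\tau(r_n)/4$. Here $r_n=\rho_n$ by minimality, and $h=\rho_n/2$ is not quiet. Moreover $\varepsilon_l^h=\varepsilon_{(l)}-\mu(h)$ for every $l$.

Consider the i.i.d. sequence $\varepsilon_l^h$ unconditionally, and put $N=N(\rho_n)$. Between $\alpha n$ and $\alpha'n$ there are at least $c/(K\rho_n)$ disjoint stretches of $(2K+1)N$ indices. In each stretch, ask for three events:

- the first $KN$ steps obey the bound in (4.6);
- the walk started after them exceeds $\tau(h)=\tau(\rho_n)/4$ in absolute value within $N(h)$ steps;
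- the $KN$ steps after the first such exceedance obey the bound in (4.6).

By the strong Markov property, all three occur with probability at least $h^{1/2}/4$ for large $n$. The stretches are independent, so one of them succeeds with probability at least $1-\exp(-c\rho_n^{-1/2}/K)\to1$. In Case 2 a success is a burst. Adding the two cases proves the lemma. □

LEMMA 4.4. *Let $I_0$ be a nondegenerate closed interval in the interior of $I$, and let $B<\infty$. There is $\kappa>0$ such that, with probability at least $P\{X\in I_0\}-o(1)$, both of the following hold:*

(a) *$m_n^*$ is constant on a subinterval of $I$ of length $r_n/(2\max g)$;*

(b) *$D_n(I,b)\ge\kappa$ for all $0<b\le Br_n$.*

PROOF. Let $[\alpha,\alpha']$ be the image of $I_0$ under $G$. Let $F_n$ be the event that $E_n$ occurs, that $\ell_n\le Cr_n$, and that there is a burst as in Lemma 4.3. By Lemmas 2.2, 4.2 and 4.3, $F_n$ has the required probability. The rest of the argument is deterministic.

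(a) Suppose the sum in (4.5) is positive, and let $j\le l\le j+N$. The mean of the errors minus $\mu$ is at least $(A/5-1)r/4$ over $(i,l]$, and at most $r$ over $(l,l+N]$. On $E_n$, for large $n$, the values of $m$ at these design points differ by at most $4r\max m'/\min g$. By the choice of $A$,

$$\mathrm{Av}(i,l]>\mathrm{Av}(l,l+N],$$

so $l$ is not a cut. Hence $m_n^*$ is constant on $[X_{(j)},X_{(j+N)}]$. If the sum is negative, the symmetric argument applies to $[X_{(i-N)},X_{(i)}]$. For large $n$ either interval lies in $I$ and has length at least $r/(2\max g)$.

(b) Suppose that no $\kappa$ works on $F_n$ for all large $n$. Then along a subsequence there are samples in $F_n$ and bandwidths $b\le Br$ with $D_n(I,b)\to0$. Passing to a further subsequence, assume that $x_n=X_{(j)}\to x_\infty\in I_0$ and $b/r\to\beta$. By (a), (2.3) and (2.4), we must have $\beta>0$. Put $\gamma=m'(x_\infty)$ and

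$$u_n(t)=[m_n^*(x_n+rt)-m(x_n)-\mu]/r.$$

We claim that $u_n(t)\to\gamma t$ for $|t|>C_1$, where $C_1$ is a large constant. Fix $C_1<s<t$, and consider the flat spots meeting $[x_n+rs,x_n+rt]$. Since $\ell_n\le Cr$ and $K_n\to\infty$, all their design points eventually belong to the right flank.

These flat spots have length $o(r)$, uniformly. Indeed, if one had length at least $\delta r$ for a fixed $\delta>0$, comparing its first and last thirds would give $c\delta r\le Cr/(\delta K_n)$, which is false for large $n$.

Over their union, the mean of the $m_n^*(X_l)$ equals the mean of the $Y_l$. By (4.6) this mean lies between $m(x_n+rs)+\mu-o(r)$ and $m(x_n+rt)+\mu+o(r)$. By monotonicity,

$$u_n(s)\le\gamma t+o(1),\qquad u_n(t)\ge\gamma s-o(1).$$

Since $s$ and $t$ may be arbitrarily close, the claim follows for $t>C_1$. The left flank gives it for $t<-C_1$.

By Helly's theorem, along a further subsequence $u_n$ converges to a nondecreasing $u$ at its continuity points. The signed measure $\nu(dt)=du(t)-\gamma\,dt$ has compact support, by the claim. It is not zero, because (a) makes $u$ constant on an interval. Lemma 2.1(b) and $D_n(I,b)\to0$ now give

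$$\int k[(s-t)/\beta]\,\nu(dt)=0\quad\text{for every real }s.$$

The Fourier transform of $k$ does not vanish near the origin, so that of $\nu$ vanishes there. The latter transform is entire. Hence $\nu=0$, a contradiction. □

PROOF OF THEOREM 4.1. In Lemma 4.4, $P\{X\in I_0\}$ may be arbitrarily close to 1. With Lemmas 2.2 and 4.2(c), this shows that

$$r_n/(2\max g)\le\ell_n\le Cr_n,\qquad \sup_I|m_n^*-m-\mu(r_n)|\le Cr_n,$$

with probability tending to 1. The definition of $r_n$ and Lemma 4.2(a) then give $\ell_n\to_p0$ and (4.1).

Suppose $\ell_n/b_n\to_p0$. Then, for some nonrandom $\bar b_n\to0$, we have $n^{-1/3}\le r_n\le b_n\le\bar b_n$ with probability tending to 1. Lemma 2.2 yields $D_n(I,b_n)\le Cr_n/b_n+o_p(1)\to_p0$.

Otherwise there are $B$ and $\delta>0$ such that $P\{b_n\le Br_n\}\ge3\delta$ for infinitely many $n$. Choose $I_0$ with $P\{X\in I_0\}\ge1-\delta$, and choose $I$ containing $I_0$ in its interior. Lemma 4.4 gives $P\{D_n(I,b_n)\ge\kappa\}\ge\delta$ for infinitely many $n$. □

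COROLLARY 4.5. *The bandwidth $b_n=\ell_n^{1/2}$ gives $D_n(I,b_n)\to_p0$ for every $I$ and every error law allowed by* (2.2). *No nonrandom sequence $b_n\to0$ has this property.*

PROOF. The first statement follows from (4.2). For the second, choose increasing $n_j\ge2^j$ with $b_{n_j}\le2^{-j}$. Let $\varepsilon$ be symmetric with

$$|\varepsilon|=|Z|+\sum_j4^{-j}n_jB_j,$$

where $Z$ is normal, $B_j$ is Bernoulli with mean $1/n_j$, and all are independent. This law has a density and a finite mean. We have $M_{n_j}/n_j\ge4^{-j}$ with probability at least $1-e^{-1}$. By (4.1), $\ell_n/b_n$ does not tend to 0 in probability. □

REMARK 4.6. For kernels of infinite support, Mukerjee's Theorem 3.5 assumes a second moment. That part fails as well. Let $k$ and $g$ be the standard normal density, let $m=\Phi$ be its distribution function, and let $b_n=n^{-0.3}$. Take $\varepsilon$ symmetric and independent of $X$, with $P\{|\varepsilon|>t\}=t^{-9/4}$ for $t\ge1$. All his hypotheses hold.

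The isotonic regression depends only on the order of the design, so Lemma 4.4(a) applies to the pairs $(\Phi(X_i),Y_i)$. Here $(M_n/n)^{1/2}$ is of order $n^{-5/18}$ in probability. Thus, with probability bounded away from 0, $m_n^*$ is constant on a subinterval of $[-1,1]$ of length $n^{-0.28}$.

Take a design point $x$ in its middle third. The denominator in (1.2) is at least $k(0)$. For design points outside the subinterval, both $k$ and $|k'|$ at $(x-X_i)/b_n$ are at most $\exp(-n^{0.03})$ for large $n$. Also $|m_n^*|\le n$ with probability tending to 1. Hence $m_n'(x)=o(1)$ on these events, whereas $m'$ is bounded away from 0 on $[-1,1]$.

**5. Strong consistency.** Until Theorem 5.5, the bandwidths are nonrandom and tend to 0. We first show that (1.4) cannot be weakened for any error law allowed by (2.2), and that a second condition must accompany it.

THEOREM 5.1. *Assume* (2.1) *and* (2.2). *If* (1.4) *fails, or if $\sum_nP\{|\varepsilon|>nb_n^2\}=\infty$, then for every $I$,*

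$$\limsup_nD_n(I,b_n)>0\quad a.s.$$

THEOREM 5.2. *Assume* (2.1), (1.3) *and* (1.4). *Suppose that, for large $n$, $b_n$ is nonincreasing and $nb_n^3/\log(1/b_n)$ is nondecreasing. If*

$$\sum_nP\{\xi>nb_n^2\}<\infty,\tag{5.1}$$

*then for every $I$,*

$$\sup_I|m_n^*-m|=o(b_n)\quad\text{and}\quad D_n(I,b_n)\to0\quad a.s.$$

*The second conclusion also holds for every larger bandwidth sequence tending to* 0.

The series arises because one response of size $nb^2$ can spoil the derivative, regardless of the other responses.

LEMMA 5.3. *Assume* (2.1) *and $\min m'>0$. Let $I_0$ be a closed interval in the interior of $I$, and let $n^{-1/3}\le b_n\to0$. There is $\kappa>0$ such that the following holds for large $n$. Suppose two samples share a design in $E_n$ and differ only in one response. Suppose its design point lies in $I_0$ and the difference is at least $nb_n^2/2$. Then $D_n(I,b_n)\ge\kappa$ for at least one of the samples.*

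PROOF. Write $b=b_n$, and let $j$ be the rank of the design point. Let $f$ and $\tilde f$ be the isotonic regressions for the smaller and the larger response. By (1.1), $f\le\tilde f$. Since isotonization preserves sums,

$$\sum_i(\tilde f-f)(X_i)\ge nb^2/2.$$

We may assume that $D_n(I,b)<\min m'$ for both samples. By (2.3) and (2.4), the flat spots of $f$ and $\tilde f$ containing $X_{(j)}$ then lie within $6b$ of it.

By the definition of a cut, a cut $l\ge j$ for the larger response is also a cut for the smaller one. Likewise a cut $l<j$ for the smaller response is also a cut for the larger one. Beyond a common cut, on the side away from $j$, the two fits agree. Hence $\tilde f=f$ at all design points farther than $6b$ from $X_{(j)}$.

The nonnegative function $h=S_b(\tilde f-f)$ on $I$ thus vanishes outside an interval of length $14b$. The denominator in (1.2) is at most $Cnb$, so $\int_I h\ge cb^2$. It follows that $\sup_Ih\ge cb$, and then that $\sup_I|h'|\ge c$. Since $h'$ is the difference of the two derivative estimates, one of them has error at least $c/2$. □

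PROOF OF THEOREM 5.1. If (1.4) fails, then $b_n\le C(\log n/n)^{1/3}\le Br_n$ along a subsequence, by Lemma 4.2(a). By Lemma 4.4, $\limsup D_n(I,b_n)\ge\kappa$ with positive probability. By the Hewitt–Savage law, this probability is 1.

Now suppose that (1.4) holds and the series diverges. Put $a_n=nb_n^2$, so that $a_n\to\infty$. Take a nondegenerate $I_0$ and $\kappa$ as in Lemma 5.3, and let

$$F_n=\{D_n(I,b_n)\ge\kappa\}\cup E_n^c.$$

Fix the first $n-1$ observations and $X_n\in I_0$. By that lemma, the values of $\varepsilon_n$ for which $F_n$ does not occur form a set of diameter at most $a_n/2$. Such a set either misses $[-a_n/2,a_n/2]$ or lies within $[-a_n,a_n]$. For large $n$, therefore,

$$P\{F_n\mid (X_i,Y_i),\,i<n\}\ge\tfrac12P\{X\in I_0\}P\{|\varepsilon|>a_n\}.$$

By Lévy's conditional Borel–Cantelli lemma, $F_n$ a.s. occurs infinitely often. Since $E_n^c$ occurs only finitely often, the theorem follows. □

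PROOF OF THEOREM 5.2. It is enough to prove

$$\omega_n(b_n,0)=o(b_n^2)\quad\text{a.s.}\tag{5.2}$$

All the conclusions then follow from Lemma 2.2 with $r=\delta b_n$, since $\delta>0$ is arbitrary. We prove (5.2) by the two-level truncation familiar from work on increments of partial sums.

Put $a_n=nb_n^2$, $\lambda_n=\log(1/b_n)$ and $q_n=nb_n^3/\lambda_n$. After changing finitely many terms, we may assume that $\lambda_n\ge1$ and that the monotonicity conditions hold for all $n$. Let $R=\min\{j:\xi\le a_j\}$. By (5.1), $ER<\infty$. Since $a_n^3/n=(q_n\lambda_n)^2$ is nondecreasing and $a_n/n$ is nonincreasing,

$$\xi\le a_n\max\{(R/n)^{1/3},R/n\}.\tag{5.3}$$

Let $\sigma_n^2=E\min(\xi,a_n)^2$. Because $a_j^2=jq_jb_j\lambda_j\le jq_j$, dominated convergence gives

$$\sigma_n^2/q_n\le E[Rq_{\min(R,n)}/q_n]\to0.\tag{5.4}$$

From now on $n$ runs through the powers of 2, and we drop it from $a_n,b_n,\lambda_n$. We shall use the bound

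$$\sum_n\min(n,y^2/n)\le4y,\qquad y\ge0.\tag{5.5}$$

Fix $0<\delta<1$ and put $\theta=\delta/\lambda$. Divide $[0,1]$ into at most $2/b$ cells of length $b$, the last possibly shorter. On $E_{2n}$ each cell contains at most $Cnb$ of the first $2n$ design points. We treat the first $2n$ errors according to their size. Constants in the next four paragraphs may depend on $\delta$.

*Errors exceeding $\delta a$.* By (5.3), such an error occurs with probability at most $2nP\{R>\delta^3n\}$. This is summable, so a.s. there are eventually none.

*Errors exceeding $\theta a$.* Put $p_n=nbP\{R>\theta^3n\}$. Markov's inequality gives $p_n\le Cb\lambda^3$. Since $b\lambda^6$ is bounded, we also have $p_n\le CE\min(n,R^2/n)$, and so $\sum p_n<\infty$ by (5.5). The probability that some cell contains three errors exceeding $\theta a$ in absolute value is at most

$$Cp_n^3/b\le Cb\lambda^6p_n\le Cp_n.$$

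Thus a.s., eventually, each cell contains at most two such errors, and they contribute at most $2\delta a$.

*Centering.* Since $E(\varepsilon|X)=0$, (1.3) and (5.3) give

$$|E(\varepsilon1\{|\varepsilon|\le\theta a\}\mid X)|\le E[\xi;\xi>\theta a]\le a\theta^{-2}ER/n.$$

On $E_{2n}$ these conditional means total at most $Cab\lambda^2=o(a)$ in any cell.

*Small errors.* Let $\zeta_i$ be $\varepsilon_i1\{|\varepsilon_i|\le\theta a\}$ minus its conditional mean. Given a design in $E_{2n}$, the $\zeta_i$ are independent, centered and bounded by $w=2\theta a$. Their variances in a cell $J$ total at most $V=Cnb\sigma_n^2$. Let

$$Z_j=\sup_x\Big|\sum_{i\le j}\zeta_i1\{X_i\in J,\,X_i\le x\}\Big|,\qquad j\le2n.$$

This is a submartingale in $j$. If $T$ is the sum over the whole cell at time $2n$, Doob's $L_2$ inequality in $x$ gives $Ee^{sZ_{2n}}\le4Ee^{s|T|}$ for $s>0$. The estimate of Bennett (1962) states that

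$$\log Ee^{\pm sT}\le V(e^{sw}-1-sw)/w^2.$$

With $sw=\log(1+yw/V)$, the maximal inequality in $j$ yields

$$P\Big\{\max_{j\le2n}Z_j>y\Big\}\le8\,(eV/yw)^{y/w}.$$

Take $y=2\delta a$, so that $y/w=\lambda$. By (5.4), for large $n$ the bound is at most

$$8(C\sigma_n^2/q_n)^\lambda\le Cb^5\sigma_n^2/q_n.$$

Summing over the cells gives at most $Cb\lambda\sigma_n^2/n\le CE\min(n,\xi^2/n)$, which is summable by (5.5).

An interval of length at most $b$ is covered by two cells. Combining the four estimates, a.s. for all large $n$,

$$\max_{j\le2n}\ \sup_{|J|\le b_n}\Big|\sum_{i\le j}\varepsilon_i1\{X_i\in J\}\Big|\le13\delta a_n.$$

For $n\le j\le2n$ we have $b_j\le b_n$ and $a_j\ge a_n$. Since $\delta$ is arbitrary, (5.2) follows. □

In the next corollary, "consistent" means that $D_n(I,b_n)\to0$ a.s. for every $I$.

COROLLARY 5.4. *Assume* (2.1).

(a) *Under* (2.2), *the bandwidth $b_n=n^{-\alpha}$, $\alpha>0$, is consistent if and only if $\alpha<1/3$ and $E|\varepsilon|^{1/(1-2\alpha)}<\infty$.*

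(b) *Under* (1.3), *all bandwidths $b_n\to0$ satisfying* (1.4) *are consistent if*

$$E[\xi^3/\log^2(e+\xi)]<\infty.\tag{5.6}$$

*Under* (2.2), *condition* (5.6) *with $\xi=|\varepsilon|$ is also necessary for this.*

(c) *Let $\psi(t)/t$ be positive and increase to infinity. There is a bandwidth sequence, depending only on $\psi$, that is consistent whenever* (1.3) *holds with $E\psi(\xi)<\infty$.*

PROOF. Part (a) is immediate from Theorems 5.1 and 5.2.

(b) For each $K>0$, (5.6) is equivalent to

$$\sum_nP\{\xi>Kn^{1/3}(\log n)^{2/3}\}<\infty.\tag{5.7}$$

Given $b_n$ satisfying (1.4), choose $q_n'\uparrow\infty$ with $q_n'\le nb_n^3/\log(1/b_n)$ and $q_n'/n$ nonincreasing, for large $n$. Define $b_n'$ by $n(b_n')^3/\log(1/b_n')=q_n'$. Then $b_n'\le b_n$, and $b_n'$ has the monotonicity required in Theorem 5.2. Also $b_n'\ge(\log n/n)^{1/3}$ eventually, so (5.7) implies (5.1) for $b_n'$. This proves sufficiency.

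If (5.6) fails, the series in (5.7) diverges for every $K$. It then still diverges when $K$ is replaced by some $K_n\uparrow\infty$ with $K_n=O(\log n)$. Apply Theorem 5.1 to $b_n=K_n^{1/2}(\log n/n)^{1/3}$.

(c) Put $c_j=[j^{1/2}/\psi(j^{1/2})]^{1/2}$ and $b_n=\max_{j\le n}c_j(j/n)^{1/6}$. Then $b_n\downarrow0$ and $nb_n^6$ is nondecreasing. This gives (1.4) and the monotonicity conditions of Theorem 5.2. For large $n$ we have $nb_n^2\ge n^{1/2}$, whence $\psi(nb_n^2)\ge nb_n^2/c_n^2\ge n$. So $E\psi(\xi)<\infty$ implies (5.1). □

Thus any specified strengthening of the first moment removes the obstruction in Theorem 3.1. Independence of the errors and the design also removes it, although by Corollary 4.5 the bandwidth must then depend on the data. Our last result gives a choice for which the convergence is almost sure. We make no claim that it is efficient.

THEOREM 5.5. *Assume* (2.1), *and let $\varepsilon$ be independent of $X$ with $E|\varepsilon|<\infty$. If*

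$$b_n=\Big[\big(1+\max_{i\le n}|Y_i|\big)\big/n\Big]^{1/9},$$

*then $D_n(I,b_n)\to0$ a.s. for every $I$.*

PROOF. Put $H_n=1+M_n$. Almost surely $H_n=o(n)$, $\sum_{i\le n}|\varepsilon_i|=O(n)$ and $\sum\varepsilon_i^2/i^2<\infty$. Condition on an error sequence with these properties. Then

$$Z_n=\sup_x\Big|\sum_{i\le n}\varepsilon_i[1\{X_i\le x\}-G(x)]\Big|$$

is a submartingale. Symmetrization and the inequalities of Lévy and Khintchine give

$$EZ_n^8\le C\Big(\sum_{i\le n}\varepsilon_i^2\Big)^4\le C(nH_n)^4.$$

Group together those $n$ for which $2^j\le n<2^{j+1}$ and $2^l\le H_n<2^{l+1}$. By Doob's inequality, the probability that $Z_n>n^{3/4}H_n^{1/4}$ for some $n$ in this group is at most $C4^{l-j}$. The sum over nonempty groups is at most

$$C\sum_j4^{-j}H_{2^{j+1}}^2\le C\Big(1+\sum_i\varepsilon_i^2/i^2\Big)<\infty.$$

Hence a.s., eventually, $Z_n\le nr^2$, where $r=(H_n/n)^{1/8}$. If $\bar\varepsilon_n$ is the mean of the errors, then on $E_n$,

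$$\omega_n(r,\bar\varepsilon_n)\le2Z_n/n+2|\bar\varepsilon_n|n^{-2/5}\le Cr^2.$$

Since $m$ is bounded, $b_n$ is of exact order $(H_n/n)^{1/9}$. Thus $b_n\to0$ and $r=o(b_n)$, and Lemma 2.2 completes the proof. □
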